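# A direct proof of an existence theorem for perturbed Brézis pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Kassay and Pini proved that a set-valued variational inequality with a Brézis pseudomonotone operator in a reflexive Banach space has a weak solution, provided that its data admit suitable Mosco and Hausdorff approximations and satisfy boundedness or coercivity conditions. We give a short proof which needs no regularization: Kakutani's theorem is applied on polytopes, and a single passage to the limit produces the solution. Their pseudomonotonicity and growth assumptions on the approximating operators turn out to be unnecessary for this conclusion. When these assumptions are restored, and the space and its dual are locally uniformly convex, the solvability of the regularized problems and the weak subsequential convergence of their solutions follow from the same argument.

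**Keywords.** set-valued variational inequality; B-pseudomonotonicity; Mosco convergence; Galerkin method; regularization

**MSC:** Primary: 49J40 Secondary: 49J53; 47H05; 47J20

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space, $C\subseteq X$ is nonempty, closed and convex, and $T:X\rightrightarrows X^*$ has nonempty values on $C$. A point $\overline x\in C$ is a *weak solution* of the variational inequality $\mathrm{VI}(T,C)$ if for each $y\in C$ some $x^*\in T(\overline x)$ satisfies

$$\langle x^*,y-\overline x\rangle\ge 0. \tag{1.1}$$

It is a *strong solution* if one $x^*$ serves for all $y\in C$.

The existence theory for pseudomonotone operators goes back to Brézis [3] and, in the set-valued case, to Browder and Hess [5]. When only approximations $(T_k,C_k)$ of the data are available, it is customary to consider the regularized problems $\mathrm{VI}(T_k+\alpha_kJ,C_k)$, where $J$ is the duality map and $\alpha_k\to0^+$. Alber, Butnariu and Ryazantseva [1] studied this scheme for monotone operators. Related approximation schemes for pseudomonotone problems appear in [7] and [11].

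The main result of Bianchi, Kassay and Pini [2, Theorem 6] obtains a solution of $\mathrm{VI}(T,C)$ from such approximations when the operators are Brézis pseudomonotone. Its proof has two stages. First, each regularized problem is solved by the equilibrium theorem of Brézis, Nirenberg and Stampacchia [4]. Checking the hypotheses of that theorem takes a Berge-type lemma, a minimax argument and the sum theorem for pseudomonotone operators. Second, the regularized solutions are estimated and $k$ is sent to infinity. Each stage contains a weak limit, the first one inside the theorem of [4].

We show that the first stage can be omitted. Given a finite set $F\subseteq C$, we project $F$ onto $C_k$ and solve the inequality for $T_k$ only on the convex hull of the projected points. We then let $k$ and $F$ grow together. In this way pseudomonotonicity is used once, and only for $T$. No duality map, renorming or infinite-dimensional existence theorem is needed. The regularized problems can be treated afterwards, as a special case.

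The ingredients are classical. The finite intersection argument followed by the extraction of a sequence is the method of Browder and Hess [5]; see also [4] and the comments in [10, Section 4]. Lemma 3 below merges the estimates in [2, Theorems 4 and 5]; compare also [10, Proposition 2.7]. Our contribution is to run the Browder–Hess argument over the pairs $(k,F)$, which replaces the two stages by one and weakens the assumptions.

Section 2 contains the definitions and two standard lemmas, with proofs. Section 3 proves the existence theorem. Section 4 recovers the additional assertions about regularized solutions which accompany Theorem 6 in [2]. The strong convergence results of [2, Section 5] are not considered.

## 2 Preliminaries and notations

We write $\rightharpoonup$ for weak convergence, and we set

$$G_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle .$$

For $A,B\subseteq X^*$, the excess $e(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|$ is at most the Hausdorff distance between $A$ and $B$. For a sequence of sets $\{C_k\}$, the set $s\text{-}\liminf C_k$ consists of the norm limits of sequences $x_k\in C_k$, and $w\text{-}\limsup C_k$ consists of the weak limits of subsequences of such sequences. As in [2], a *weak cluster point* of a sequence means the weak limit of a subsequence. An operator is *bounded on* a set if it maps bounded subsets of that set to bounded sets.

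**Definition 1.** Let $S:X\rightrightarrows X^*$ have nonempty values on $D\subseteq X$.

i. $S$ is *B-pseudomonotone* on $D$ if the following holds. Whenever $x_n,x\in D$, $x_n\rightharpoonup x$, $x_n^*\in S(x_n)$ and $\limsup_n\langle x_n^*,x_n-x\rangle\le0$, for each $y\in D$ there is $x^*(y)\in S(x)$ with
$$\langle x^*(y),x-y\rangle\le\liminf_n\langle x_n^*,x_n-y\rangle .$$

ii. $S$ has *property (U)* on $D$ if the following holds. Whenever $x_n,x\in D$ all lie in one finite-dimensional subspace, $x_n\to x$ and $x_n^*\in S(x_n)$, a subsequence of $\{x_n^*\}$ converges weakly to a point of $S(x)$.

We shall use two classical theorems.

- *Kakutani's theorem* [9]. A set-valued self-map of a nonempty compact convex set in a finite-dimensional space has a fixed point if it has a closed graph and nonempty convex values.
- *The minimax theorem* [12]. Let $K$ and $M$ be nonempty convex subsets of Hausdorff topological vector spaces, with $K$ compact. If $g:K\times M\to\mathbb R$ is affine and continuous in each variable separately, then $\max_K\inf_M g=\inf_M\max_K g$.

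The second is needed only to turn weak solutions into strong ones.

The first lemma is the familiar set-valued form of the Hartman–Stampacchia theorem [8].

**Lemma 1.** Let $P\subseteq X$ be the convex hull of a nonempty finite set. If $S$ has nonempty convex values and property (U) on $P$, then $\mathrm{VI}(S,P)$ has a strong solution.

*Proof:* Let $Z=\operatorname{span}P$ and $S_Z(x)=\{x^*|_Z:x^*\in S(x)\}$ for $x\in P$. By (U) and the compactness of $P$, the graph of $S_Z$ is compact. Hence its range lies in a closed ball $Q$ of $Z^*$. The self-map

$$(x,u)\mapsto\Big(\operatorname*{argmin}_{y\in P}\,\langle u,y\rangle\Big)\times S_Z(x)$$

of $P\times Q$ has a closed graph and nonempty convex values, so it has a fixed point $(x,u)$. If $x^*\in S(x)$ restricts to $u$, then $\langle x^*,y-x\rangle\ge0$ for all $y\in P$. □

The second lemma is a form of what is often called Day's lemma. The argument is that of Whitley [13] and Cohen [6].

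**Lemma 2.** Let $A_1,A_2,\dots$ be subsets of one ball of $X$, and let $\overline x$ belong to the weak closure of each $A_n$. Then there are $x_n\in A_n$ with $x_n\rightharpoonup\overline x$.

*Proof:* We may assume $\overline x=0$. Starting from $\Phi_0=\emptyset$, we construct points $x_n$ and finite subsets $\Phi_n$ of the unit ball of $X^*$. Choose $x_n\in A_n$ with $|\langle f,x_n\rangle|<1/n$ for all $f\in\Phi_{n-1}$. Obtain $\Phi_n$ by adding to $\Phi_{n-1}$ norming functionals for a finite $\frac12$-net of the unit sphere of $\operatorname{span}\{x_1,\dots,x_n\}$.

With $\Phi=\bigcup_n\Phi_n$, the inequality $\sup_{f\in\Phi}|\langle f,z\rangle|\ge\frac12\|z\|$ holds on the span of $\{x_n\}$, and hence on its closure. Every weak cluster point of $\{x_n\}$ lies in this closure and is annihilated by $\Phi$, so it equals $0$. Since $\{x_n\}$ is bounded and $X$ is reflexive, $x_n\rightharpoonup0$. □

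## 3 Existence of solutions via finite-dimensional problems

Let $C_k\subseteq X$ be nonempty, closed and convex, and let $T_k:X\rightrightarrows X^*$, $k\in\mathbb N$. We make the following assumptions.

**(H1)** $w\text{-}\limsup C_k\subseteq C\subseteq s\text{-}\liminf C_k$.

**(H2)** $T$ has nonempty values and is B-pseudomonotone on $C\cup\bigcup_kC_k$. Moreover, either $T$ is bounded on $\bigcup_kC_k$, or $C\subseteq C_k$ for all $k$.

**(H3)** $T_k$ has nonempty, bounded, closed and convex values and property (U) on $C_k$. There are numbers $\beta_k>0$, $\beta_k\to0$, such that

$$e(T_k(x),T(x))\le\frac{\beta_k}{1+\|x\|}\quad\text{for all }x\in C_k .$$

**(H4)** At least one of the following holds:

a. some subsequence of $\{C_k\}$ has bounded union;

b. there are $\tilde x\in\bigcap_kC_k$ and $R,c>0$ such that $G_T(x,\tilde x)\le-c$ for all $x\in\bigcup_kC_k$ with $\|x\|>R$.

**Remark 1.** Both sets of hypotheses of [2, Theorem 6], namely (A)-i, (B), (C)-i and (A)-ii, (B), (C)-ii, imply (H1)–(H4).

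- The first set assumes Mosco convergence of $C_k$ to $C$, and that $T$ is B-pseudomonotone on $C\cup\bigcup_kC_k$ and bounded on $\bigcup_kC_k$. The second assumes $w\text{-}\limsup C_k\subseteq C\subseteq C_k$ for all $k$, and that $T$ is B-pseudomonotone on $\bigcup_kC_k$. Either gives (H1) and (H2).
- Both contain (H3), with the Hausdorff distance in place of the excess.
- Both require, when (H4)-a fails, a point $\tilde x\in\bigcap_kC_k$ with $\limsup G_T(x,\tilde x)<0$ as $\|x\|\to\infty$ in $\bigcup_kC_k$. This is (H4)-b.

Condition (B) of [2] also requires each $T_k$ to be B-pseudomonotone and to satisfy a growth condition. Neither is used in this section.

For $y\in C$, fix a point $p_k(y)$ of $C_k$ nearest to $y$; it exists by reflexivity. By (H1), $p_k(y)\to y$, and $p_k(y)=y$ whenever $y\in C_k$. Note also that (H1) places the point $\tilde x$ of (H4)-b in $C$.

All the estimates we need are contained in the next lemma.

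**Lemma 3.** Assume (H1)–(H3). Let $k_n\to\infty$, $x_n\in C_{k_n}$ and $x_n^*\in T_{k_n}(x_n)$, and set

$$Y=\Big\{y\in C:\ \liminf_n\,\langle x_n^*,p_{k_n}(y)-x_n\rangle\ge0\Big\}.$$

i. If (H4)-b holds and $\tilde x\in Y$, then $\|x_n\|\le R$ for all large $n$.

ii. If $x_n\rightharpoonup\overline x$ and $\overline x,y\in Y$, then (1.1) holds for some $x^*\in T(\overline x)$.

*Proof:* By (H3), choose $\eta_n\in T(x_n)$ with $\|\eta_n-x_n^*\|\le2\beta_{k_n}/(1+\|x_n\|)$. For $v\in Y$ write $v_n=p_{k_n}(v)$. Then

$$|\langle\eta_n-x_n^*,v_n-x_n\rangle|\le2\beta_{k_n}(1+\|v_n\|)\to0,$$

and therefore

$$\liminf_n\,\langle\eta_n,v_n-x_n\rangle\ge0\quad\text{for all }v\in Y. \tag{3.1}$$

i. For $v=\tilde x$ we have $v_n=\tilde x$. So (3.1) gives $G_T(x_n,\tilde x)>-c$, and hence $\|x_n\|\le R$, for all large $n$.

ii. Now $\{x_n\}$ is bounded. By (H2), either $\{\eta_n\}$ is bounded or $v_n=v$ for all $n$. In both cases $\langle\eta_n,v_n-v\rangle\to0$, and (3.1) becomes

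$$\limsup_n\,\langle\eta_n,x_n-v\rangle\le0\quad\text{for all }v\in Y.$$

The choice $v=\overline x$ allows us to apply the B-pseudomonotonicity of $T$. It yields $x^*\in T(\overline x)$ with $\langle x^*,\overline x-y\rangle\le\liminf_n\langle\eta_n,x_n-y\rangle$. The choice $v=y$ shows that the right-hand side is at most $0$. □

By Remark 1, the following result contains Theorem 6 of [2].

**Theorem 1.** Under (H1)–(H4), $\mathrm{VI}(T,C)$ has a weak solution. If $T$ has weakly compact and convex values on $C$, every weak solution is strong.

*Proof:* If (H4)-b holds, take $\tilde x$ and $R$ from it. Otherwise, take any $\tilde x\in C$, and $R$ such that the ball $\{\|x\|\le R\}$ contains infinitely many $C_k$. Let $\mathcal F$ be the family of finite subsets of $C$ containing $\tilde x$.

For $k\in\mathbb N$ and $F\in\mathcal F$, apply Lemma 1 to $T_k$ on the convex hull of $p_k(F)$. This gives $x_{k,F}\in C_k$ and $x^*_{k,F}\in T_k(x_{k,F})$ with

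$$\langle x^*_{k,F},p_k(y)-x_{k,F}\rangle\ge0\quad\text{for all }y\in F. \tag{3.2}$$

For each $F$ we have $\|x_{k,F}\|\le R$ for infinitely many $k$. This follows from Lemma 3-i if (H4)-b holds, and from the choice of $R$ otherwise. Thus the sets

$$A(n,F)=\{x_{k,F'}:\ k\ge n,\ \ F\subseteq F'\in\mathcal F,\ \ \|x_{k,F'}\|\le R\}$$

are nonempty. They decrease as $n$ and $F$ increase, so they have the finite intersection property. Since closed balls are weakly compact, their weak closures have a common point $\overline x$.

By Lemma 2, for every $F\in\mathcal F$ there are $k_n\ge n$ and $F_n\supseteq F$ in $\mathcal F$ such that

$$x_{k_n,F_n}\rightharpoonup\overline x. \tag{3.3}$$

Taking $F=\{\tilde x\}$, we get $\overline x\in w\text{-}\limsup C_k\subseteq C$. Now let $y\in C$ and take $F=\{\tilde x,\overline x,y\}$. By (3.2), the set $Y$ associated with the sequence (3.3) contains $\overline x$ and $y$. Lemma 3-ii then gives (1.1). Hence $\overline x$ is a weak solution.

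Finally, if $\overline x$ is any weak solution and $T(\overline x)$ is weakly compact and convex, the minimax theorem gives

$$\max_{x^*\in T(\overline x)}\ \inf_{y\in C}\,\langle x^*,y-\overline x\rangle=\inf_{y\in C}\ \max_{x^*\in T(\overline x)}\langle x^*,y-\overline x\rangle\ge0,$$

so $\overline x$ is strong. □

## 4 Weak convergence of the regularized solutions

In this section $X$ and $X^*$ are locally uniformly convex, as in [2]. We use two standard consequences (see, for instance, [14]).

- The duality map $J$, defined by $\langle J(x),x\rangle=\|x\|^2=\|J(x)\|^2$, is single-valued and norm-to-weak continuous.
- The Kadeč–Klee property holds: if $x_n\rightharpoonup x$ and $\limsup_n\|x_n\|\le\|x\|$, then $x_n\to x$.

The definition of $J$ also gives

$$\langle J(x),x-z\rangle\ge\|x\|^2-\|x\|\,\|z\|\ge\tfrac12\big(\|x\|^2-\|z\|^2\big). \tag{4.1}$$

We now restore the assumptions on $T_k$ that were left out of Section 3.

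**(H5)** Each $T_k$ is B-pseudomonotone on $C_k$. If $C_k$ is unbounded, there is $\tilde y_k\in C_k$ with

$$\limsup_{\|x\|\to\infty,\ x\in C_k}\frac{G_{T_k}(x,\tilde y_k)}{\|x\|^2}\le0 .$$

Condition (B) of [2] implies (H5), since it bounds $G_{T_k}(x,\tilde y_k)/\|x-\tilde y_k\|$ from above for large $\|x\|$.

**Theorem 2.** Let $X$ and $X^*$ be locally uniformly convex, assume (H1)–(H5), and let $\alpha_k>0$, $\alpha_k\to0$.

i. For every $k$, $\mathrm{VI}(T_k+\alpha_kJ,C_k)$ has a strong solution $x_k$.

ii. Any sequence $\{x_k\}$ of such solutions has a weak cluster point, and all its weak cluster points are weak solutions of $\mathrm{VI}(T,C)$. The whole sequence is bounded if (H4)-b holds or if $\bigcup_kC_k$ is bounded.

*Proof:* i. Fix $k$ and put $S=T_k+\alpha_kJ$. We apply Theorem 1 to $\mathrm{VI}(S,C_k)$, approximated by the constant sequence $(S,C_k)$.

Condition (H1) holds because $C_k$ is weakly closed. The values of $S$ are weakly compact and convex, and $S$ inherits (U) from $T_k$ by the continuity of $J$. This gives (H3). Condition (H4) is clear if $C_k$ is bounded. Otherwise it follows from (H5) and (4.1), since

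$$G_S(x,\tilde y_k)\le G_{T_k}(x,\tilde y_k)-\tfrac{\alpha_k}2\big(\|x\|^2-\|\tilde y_k\|^2\big)\to-\infty\quad\text{as }\|x\|\to\infty,\ x\in C_k.$$

The inclusion alternative of (H2) is trivial, so it remains to check that $S$ is B-pseudomonotone on $C_k$. Let $z_n\rightharpoonup z$ in $C_k$ and $z_n^*\in T_k(z_n)$. Put

$$a_n=\langle z_n^*,z_n-z\rangle,\qquad b_n=\langle J(z_n),z_n-z\rangle,$$

and suppose that $\limsup_n(a_n+\alpha_kb_n)\le0$. By (4.1) and the weak lower semicontinuity of the norm, $\liminf_nb_n\ge0$. Hence $\limsup_na_n\le0$, and Definition 1-i provides elements $z^*(y)\in T_k(z)$, $y\in C_k$. The choice $y=z$ gives $\liminf_na_n\ge0$, so $\limsup_nb_n\le0$. By (4.1) and the Kadeč–Klee property, $z_n\to z$. Therefore $\langle J(z_n),z_n-y\rangle\to\langle J(z),z-y\rangle$, and $z^*(y)+\alpha_kJ(z)$ is the required element of $S(z)$.

Theorem 1 now yields a strong solution.

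ii. Let $x_k^*\in T_k(x_k)$ satisfy $\langle x_k^*+\alpha_kJ(x_k),z-x_k\rangle\ge0$ for all $z\in C_k$. For $y\in C$, (4.1) gives

$$\langle x_k^*,p_k(y)-x_k\rangle\ge-\tfrac{\alpha_k}2\|p_k(y)\|^2\to0 .$$

So Lemma 3 applies with $Y=C$ to $\{x_k\}$ and to each of its subsequences.

Under (H4)-b the sequence is bounded by Lemma 3-i. Since $x_k\in C_k$, it has a bounded subsequence under (H4)-a, and it is bounded if $\bigcup_kC_k$ is. In all cases a weak cluster point exists. Every weak cluster point belongs to $C$ by (H1), and is a weak solution by Lemma 3-ii. □

**Remark 2.** The comment following Theorem 6 in [2] states that the whole sequence $\{x_k\}$ is bounded. Under (H4)-a alone this can fail, so the qualification in Theorem 2-ii is needed.

Indeed, let $X=\ell^2$ with unit vectors $e_k$, and let $C=\{0\}$. Set $C_k=\{0\}$ for even $k$ and $C_k=\{te_k:0\le t\le k\}$ for odd $k$. Let $T$ and all $T_k$ be constantly equal to $-(1,\frac12,\frac13,\dots)$, and take $\alpha_k=k^{-2}$. Then $C_k$ Mosco converges to $C$, and the hypotheses (A)-i, (B), (C)-i of [2] hold. For odd $k$, however, the unique regularized solution is $x_k=ke_k$. The statement of Theorem 6 in [2] is not affected.
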